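# Measuring the Capacity of Translation Invariant Kernels by Additive Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods that learn a translation invariant kernel damp its high frequencies, because cosines of arbitrary frequency have infinite VC-dimension. In this paper, we ask what the capacity of the undamped class is on a given input set and at a given margin. We show that it is governed by the additive relations among the inputs. Call a set dissociated if its subsets of equal size have different sums. Our main result is that every union of $s$ dissociated sets, after the removal of an arbitrarily small fixed fraction of its points, is shattered with a margin of order $1/\sqrt{s\log s}$. The classical theory of Sidon sets gives the order $1/(s\log s)$ for the whole union. The new order is optimal, including the logarithm, and it fails if no points may be removed. It follows that the capacity at margin $\Delta$ equals, up to a factor $O(\log(1/\Delta))$, the size of the largest union of $\lceil\Delta^{-2}\rceil$ dissociated subsets of the input set. For $n$ features quantized to $q$ levels, we obtain the exact order $n\log(nq)/\Delta^2$ over a wide range of margins. As a by-product, we prove an approximation theorem for convex hulls of orbits of compact groups.

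**Keywords:** kernel learning, translation invariant kernels, capacity control, fat-shattering dimension, dissociated sets, Sidon sets

## 1. Introduction

When the kernel of a support vector machine (SVM) is fixed and normalized, the number of points that can be shattered with margin $\Delta$ is $O(\Delta^{-2})$, whatever the inputs are. When the kernel is learned, every labeling may use its own kernel, and this bound is lost. What replaces it depends on the class of admissible kernels.

Lanckriet et al. (2004) gave generalization bounds for combinations of finitely many kernels. Srebro and Ben-David (2006) treated infinite classes by means of their pseudo-dimension, and Ying and Campbell (2009) used Rademacher chaos complexities. Cortes et al. (2010) showed that convex combinations of $p$ kernels cost only a factor of order $\log p$. These results are upper bounds, and they do not identify the capacity on a particular input set.

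Ghiasi-Shirazi et al. (2010) proposed to maximize the margin over translation invariant kernels and showed that a finite mixture of cosines is optimal. They multiplied the spectral measure by a vanishing function $G_\beta$, which we call the stabilizer. In Section 8 of their paper, they justified it by the infinite VC-dimension of the cosines. That argument is free to place the inputs anywhere in $\mathbb{R}^n$, whereas actual inputs, such as digit images, come from a fixed finite set. In this work, we consider the following question.

> *Given an input set $X\subseteq\mathbb{R}^n$, how many of its points can translation invariant kernels shatter with margin $\Delta$ when no stabilizer is used?*

The answer cannot be expressed through distances, since the class is invariant under all invertible affine maps. The closest earlier work is in harmonic analysis, where shattered sets appear as Sidon sets with constant of order $1/\Delta$. Pisier (1983) characterized Sidon sets through their dissociated subsets, and Bourgain (1985) and Rodríguez-Piazza (1987) developed this characterization further. In our language, this theory shows that most of a set shattered with margin $\Delta$ is a union of $O(\Delta^{-2})$ dissociated sets. Conversely, Drury (1970) proved that a finite union of Sidon sets is a Sidon set. With the refinement of Méla (1982), his method shatters a union of $s$ dissociated sets with a margin of order $1/(s\log s)$. Related estimates are given by Rider (1975), Kahane (2007) and Pisier (2017).

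There is a quadratic gap between these two directions, and the general tools of convex geometry do not close it. The theorem of Elton (1983), in the optimal form of Mendelson and Vershynin (2003), reaches the margin $1/\sqrt s$ but guarantees only a fraction of order $1/s$ of the points. Estimates based on the Rademacher projection (see Pisier, 1989) lose the logarithm of the number of points, which is not bounded in terms of $s$. We show that the gap is caused by a small fraction of the points, and we find the exact order of the margin that can be guaranteed on the others. To our knowledge, this result is new.

The paper is organized as follows. Table 1 collects the notation. Section 2 introduces the additive dimensions of an input set, and Section 3 defines the capacity and states the main theorem. In Section 4, which contains our main contribution, we prove the lower bound. In Section 5, we give a short proof of the upper bound, which is essentially classical. In Section 6, we show that the main theorem is sharp and compute the capacity for quantized features. Section 7 draws the consequences for learning, and Section 8 concludes the paper.

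| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $X$ | input set in $\mathbb{R}^n$ | $l$ | number of training data |
| $\Delta$ | margin | $s$ | number of dissociated sets |
| $\gamma$ | frequency | $j$ | imaginary unit |
| $\Vert\cdot\Vert$ | Euclidean norm | $\Vert\cdot\Vert_*$ | trace norm of a matrix |
| $\Re$ | real part | $c,C$ | positive absolute constants, which may change |

Table 1: Notations

## 2. A Hierarchy of Additive Dimensions

We call a finite set $D\subset\mathbb{R}^n$ *dissociated* if any two different subsets of $D$ with the same cardinality have different sums. Equivalently, the lifted points $(x,1)$, $x\in D$, satisfy no nontrivial linear relation with coefficients in $\{-1,0,1\}$. The usual definition, also called quasi-independence, omits the lifting. We include it to make the notion invariant under translation. For an integer $s\ge1$, define

$$d_s(X):=\sup\{|S| : S\subseteq X \text{ is a union of } s \text{ dissociated sets}\}.$$

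The $s$ sets may be taken disjoint, and some may be empty. The sequence $d_s(X)$ is nondecreasing. By discarding the smallest of the sets, we see that $d_s(X)/s$ is nonincreasing. If $D$ is a maximal dissociated subset of $X$, then every lifted point of $X$ is a combination of the lifted points of $D$ with coefficients in $\{-1,0,1\}$. Hence

$$|X|\le 3^{d_1(X)}. \tag{1}$$

In particular, $d_1(X)$ is infinite whenever $X$ is. For finite $X$, it ranges from order $\log|X|$, for an arithmetic progression, to $|X|$, for generic points.

## 3. Capacity Criterion

Without a stabilizer, the normalized real translation invariant kernels are

$$k(x,z)=\int_{\mathbb{R}^n}\cos\big(\gamma^T(x-z)\big)\,dp(\gamma),$$

where $p$ is a probability measure. The unit ball of the function space of $k$ consists of the functions $\Re\int w(\gamma)e^{j\gamma^Tx}dp(\gamma)$ with $\int|w|^2dp\le1$. The union of these balls over all $p$ is therefore

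$$\mathcal F:=\left\{x\mapsto\Re\int e^{j\gamma^Tx}d\mu(\gamma) : \mu \text{ is a complex measure of total variation at most } 1\right\}.$$

A finite set $S$ is *$\Delta$-shattered* if for every $y\in\{-1,1\}^S$ there is an $f\in\mathcal F$ with $y_xf(x)\ge\Delta$ for all $x\in S$. We write $\mathrm{fat}(X,\Delta)$ for the supremum of the sizes of the $\Delta$-shattered subsets of $X$. The class $\mathcal F$ is convex, is bounded by one, and contains the constants $\pm1$. So, allowing the offset of an SVM would change the margin by a factor of at most two.

**Theorem 1** *For every $\eta\in(0,1)$ there is a $c_\eta>0$ such that the following hold for all $n$, all $X\subseteq\mathbb{R}^n$, all integers $s\ge1$ and all $\Delta>0$.*

*(a) If $\Delta\le c_\eta/\sqrt{s\ln(2s)}$, then $\mathrm{fat}(X,\Delta)\ge(1-\eta)\,d_s(X)$.*

*(b) $\mathrm{fat}(X,\Delta)\le\big(1+C/(s\Delta^2)\big)\,d_s(X)$.*

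Both parts will be proved by working on a compact group. For finite $S$, let $\Gamma_S$ be the closure in $\mathbb{C}^S$ of the set

$$\big\{(e^{j(\gamma^Tx+\phi)})_{x\in S} : \gamma\in\mathbb{R}^n,\ \phi\in\mathbb{R}\big\}.$$

It is a group under coordinatewise multiplication. We denote its elements by $\chi=(\chi_x)$ and its Haar probability measure by $\sigma$. For integers $a_x$, the orthogonality of characters gives

$$\int\prod_{x\in S}\chi_x^{a_x}\,d\sigma=\begin{cases}1&\text{if }\sum_x a_x(x,1)=0,\\0&\text{otherwise.}\end{cases} \tag{2}$$

The restrictions to $S$ of the functions in $\mathcal F$ form a dense subset of the compact, convex, symmetric set $F_S:=\Re\,\mathrm{conv}\,\Gamma_S$.

## 4. Bounding the Capacity from Below

In this section, we first show that a dilate of $\mathrm{conv}\,\Gamma_S$ comes close to a typical Gaussian vector. We then convert approximation of most targets into separation of all labelings on most coordinates.

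### 4.1 Approximating a Gaussian Vector from an Orbit

We use four standard facts. In them, $g$ and $g'$ are independent standard Gaussian vectors in $\mathbb{R}^N$.

**(F1)** If $u$ is $L$-Lipschitz and $\mathbb Eu(g)=0$, then $\mathbb Ee^{u(g)}\le e^{L^2/2}$ (Boucheron et al., 2013, Chapter 5).

**(F2)** For probability measures $\sigma',\sigma$ and bounded $u$, we have $\int u\,d\sigma'\le \mathrm{KL}(\sigma'\|\sigma)+\ln\int e^u d\sigma$ (Boucheron et al., 2013, Chapter 4).

**(F3)** Let $U,V:\mathbb{R}^N\to\mathbb{R}^N$ be Lipschitz, with Jacobians $DU,DV$, and let $\mathbb EU(g)=0$. With $g_t:=tg+\sqrt{1-t^2}\,g'$,

$$\mathbb E\,U(g)^TV(g)=\int_0^1\mathbb E\,\mathrm{tr}\big[DU(g_t)^TDV(g)\big]\,dt.$$

This is the Gaussian covariance identity (see Bobkov et al., 2001), summed over the coordinates.

**(F4)** If $A$ and $B$ are positive definite and both have trace $N$, then $\mathrm{tr}\,A(\ln A-\ln B)\ge\|A-B\|_*^2/(2N)$. This is the matrix Pinsker inequality (Hiai et al., 1981).

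**Theorem 2** *Let $\mathcal G$ be a compact group of orthogonal maps of $\mathbb{R}^N$ that contains $-I$. Let $\sigma$ be the invariant probability measure on an orbit of $\mathcal G$, and let $K$ be the convex hull of the orbit. Assume that, for some $s\ge1$,*

$$\int vv^Td\sigma(v)=I,\qquad \int e^{w^Tv}d\sigma(v)\le e^{s\|w\|^2}\quad\text{for all } w\in\mathbb{R}^N. \tag{3}$$

*For $\varepsilon\in(0,1)$, put $\Lambda:=\varepsilon^{-5/2}\sqrt{s\ln(1+s/\varepsilon)}$. Then a standard Gaussian vector $g$ satisfies*

$$\mathbb E\,\mathrm{dist}(g,\Lambda K)^2\le90\,\varepsilon N.$$

The plan is to tilt $\sigma$ in the direction of the approximation error and to show that its mean responds almost linearly. This requires the tilted covariance to stay close to the identity, which need not happen. We therefore add about $\log s$ independent tilts and average over all but one of them. An entropy argument shows that the remaining tilt has little influence on the averaged covariance. This step adapts the average encoding argument of Klauck et al. (2007), and it resembles the pinning lemma of Montanari (2008).

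**Proof** By the first condition in (3), $\|v\|^2=N$ on the orbit. Let $\Pi$ be the nearest-point projection onto $\Lambda K$, and let $P(g):=g-\Pi(g)$. As for every closed convex set, $P$ is 1-Lipschitz. It commutes with $\mathcal G$, so it is odd and $\mathbb EP(g)=0$. The optimality condition for the projection gives

$$\Lambda\,P(g)^Ta\le P(g)^T\Pi(g)\le\|g\|^2/4\qquad\text{for all } a\in K. \tag{4}$$

For $w\in\mathbb{R}^N$, define

$$Z(w):=\int e^{w^Tv}d\sigma,\qquad d\sigma_w:=\frac{e^{w^Tv}}{Z(w)}\,d\sigma,\qquad a(w):=\int v\,d\sigma_w,\qquad A(w):=\int vv^Td\sigma_w.$$

Then $a(w)\in K$, and $A(w)$ is positive definite with trace $N$. The map $a$ is smooth, with the bounded Jacobian $A-aa^T$. Put

$$J:=\big\lceil2\varepsilon^{-2}\ln(1+s/\varepsilon)\big\rceil,\qquad\delta:=\sqrt{\frac{\varepsilon}{sJ}},\qquad w:=\delta\sum_{i=1}^JP(g^{(i)}),$$

where $g^{(1)},\dots,g^{(J)}$ are independent standard Gaussian vectors. From now on, $a$ and $A$ are evaluated at this random $w$. The law of $w$ is $\mathcal G$-invariant. So, $\mathbb E\sigma_w$ is an invariant probability measure on the orbit, and it must equal $\sigma$. In particular,

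$$\mathbb EA=I. \tag{5}$$

*Step 1: The tilt has small relative entropy.* Let $\kappa:=\mathrm{KL}(\sigma_w\|\sigma)=w^Ta-\ln Z(w)$. The function $\ln Z$ is convex and nonnegative, so $\kappa\le\ln Z(2w)-2\ln Z(w)\le\ln Z(2w)$. For fixed $v$, the function $2\delta P(\cdot)^Tv$ is $2\delta\sqrt N$-Lipschitz with mean zero. By Jensen's inequality and (F1),

$$\mathbb E\kappa\le\ln\int\mathbb Ee^{2w^Tv}d\sigma\le2J\delta^2N=2\varepsilon N/s. \tag{6}$$

Applying (F2) and (3) with $u(v)=a^Tv/(2s)$ gives $\|a\|^2\le4s\kappa$. Hence

$$\mathbb E\|aa^T\|_*\le8\varepsilon N. \tag{7}$$

*Step 2: Large eigenvalues carry little of the trace.* Let $Q$ be an orthogonal projection of rank $r$. With an auxiliary standard Gaussian vector $g$, condition (3) gives

$$\int e^{\|Qv\|^2/(8s)}d\sigma=\mathbb E_g\int e^{(Qg)^Tv/(2\sqrt s)}d\sigma\le\mathbb E_g\,e^{\|Qg\|^2/4}=2^{r/2}.$$

By (F2), $\mathrm{tr}(QA)\le8s\kappa+4sr$. This holds for every $w$ and every $Q$, so we may let $Q$ be the spectral projection of $A$ onto the eigenvalues greater than $s/\varepsilon$. Its rank is at most $\varepsilon N/s$. By (6), the number $b:=\mathrm{tr}(QA)$ satisfies $\mathbb Eb\le20\varepsilon N$. Define

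$$B:=(I-Q)A+(b/N)I.$$

This matrix is positive definite, has trace $N$, and has eigenvalues at most $1+s/\varepsilon$. Moreover,

$$\mathbb E\|A-B\|_*\le2\,\mathbb Eb\le40\varepsilon N. \tag{8}$$

*Step 3: One of the tilts has little influence.* Let $B_i:=\mathbb E[B\mid g^{(1)},\dots,g^{(i)}]$ and $h_i:=\mathbb E\,\mathrm{tr}(B_i\ln B_i)$. Since $t\ln t\ge t-1$, we have $h_0\ge0$. The bound on the eigenvalues gives $h_J\le N\ln(1+s/\varepsilon)$. Given the first $i-1$ vectors, $B_i$ has mean $B_{i-1}$. So, by (F4),

$$h_i-h_{i-1}=\mathbb E\,\mathrm{tr}\,B_i(\ln B_i-\ln B_{i-1})\ge\frac{\mathbb E\|B_i-B_{i-1}\|_*^2}{2N}.$$

By the choice of $J$, some index $i$ satisfies $\mathbb E\|B_i-B_{i-1}\|_*\le\varepsilon N$. We fix this index. By independence, $\mathbb E[B_i-B_{i-1}\mid g^{(i)}]=\mathbb E[B\mid g^{(i)}]-\mathbb EB$, and Jensen's inequality gives

$$\mathbb E\big\|\mathbb E[B\mid g^{(i)}]-\mathbb EB\big\|_*\le\varepsilon N.$$

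Let $H(g):=\mathbb E[A-aa^T\mid g^{(i)}=g]$. Combining the last inequality with (5), (7) and two uses of (8), we obtain

$$\mathbb E\|H(g)-I\|_*\le(1+8+80)\,\varepsilon N=89\,\varepsilon N. \tag{9}$$

*Step 4: The mean responds almost linearly.* Let $\bar a(g):=\mathbb E[a\mid g^{(i)}=g]$. This map is Lipschitz, takes its values in $K$, and has Jacobian $\delta H(g)DP(g)$ almost everywhere. We apply (F3) with $U=P$ and $V=P-\bar a/\delta$, for which $DV=(I-H)DP$. Since $DP$ has operator norm at most one,

$$\mathbb E\|P(g)\|^2-\delta^{-1}\,\mathbb EP(g)^T\bar a(g)\le\mathbb E\|I-H(g)\|_*.$$

By (4) and (9), it follows that $\mathbb E\|P(g)\|^2\le89\varepsilon N+N/(4\Lambda\delta)$. Finally, $J\le4\varepsilon^{-2}\ln(1+s/\varepsilon)$ implies $1/\delta\le2\varepsilon\Lambda$, and the theorem follows. ■

### 4.2 Passing from Most Targets to All Labelings

The next lemma combines a pigeonhole step of Elton (1983) with a Gaussian version of an argument of Szarek and Talagrand (1989).

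**Lemma 3** *For every $\eta\in(0,1)$ there is a $\zeta\in(0,1/4)$ with the following property. Let $T\subset\mathbb{R}^m$ be compact, convex and symmetric, and assume that a standard Gaussian vector $g$ satisfies*

$$\Pr\big\{\mathrm{dist}(g,T)^2\le\zeta^3m/4\big\}\ge1-\zeta. \tag{10}$$

*Then there is a set $\mathcal I$ of at least $(1-\eta)m$ coordinates such that, for every $y\in\{-1,1\}^{\mathcal I}$, some $f\in T$ has $y_if_i\ge\zeta/2$ for all $i\in\mathcal I$.*

**Proof** Let $\nu$ be the standard Gaussian measure. A vector of squared norm at most $\zeta^3m/4$ has at most $\zeta m$ coordinates of modulus greater than $\zeta/2$. There are at most $(e/\zeta)^{\zeta m}$ sets of at most $\zeta m$ coordinates. So, for one such set $E$, the symmetric convex set

$$T_0:=T+[-\zeta/2,\zeta/2]^m+\mathrm{span}\{e_i:i\in E\}$$

has $\nu(T_0)\ge(1-\zeta)(e/\zeta)^{-\zeta m}$.

We process the coordinates $i=1,\dots,m$ in turn. If $\nu(T_{i-1}+\mathbb{R}e_i)\ge2\nu(T_{i-1})$, we *discard* $i$ and put $T_i:=T_{i-1}+\mathbb{R}e_i$. Otherwise, we *keep* $i$ and put

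$$T_i:=(T_{i-1}+\zeta e_i)\cap(T_{i-1}-\zeta e_i).$$

In the second case, each line in the direction $e_i$ that meets $T_{i-1}$ loses a length of at most $2\zeta$, and hence a Gaussian measure of at most $\zeta$. Therefore

$$\nu(T_i)\ge\nu(T_{i-1})-\zeta\,\nu(T_{i-1}+\mathbb{R}e_i)\ge(1-2\zeta)\,\nu(T_{i-1}).$$

Since $\nu(T_m)\le1$, the number of discarded coordinates is at most $m\log_2[(e/\zeta)^\zeta(1-2\zeta)^{-2}]$. Let $\mathcal I$ consist of the kept coordinates outside $E$. If $\zeta$ is small enough in terms of $\eta$, then $|\mathcal I|\ge(1-\eta)m$.

The set $T_m$ is nonempty, convex and symmetric, so it contains the origin. From a point of $T_i$ we can reach a point of $T_{i-1}$ by changing only the $i$th coordinate. If $i$ was kept, both changes $\pm\zeta$ are allowed. Starting from the origin, we thus reach a point of $T_0$ whose $i$th coordinate is $\zeta y_i$ for all $i\in\mathcal I$. On $\mathcal I$, it differs from a point of $T$ by at most $\zeta/2$ in each coordinate. ■

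### 4.3 Returning to Dissociated Sets

**Proof of Theorem 1(a)** Let $S\subseteq X$ be a disjoint union of $s$ dissociated sets, and let $m:=|S|$. The group $\Gamma_S$ acts orthogonally on $\mathbb{C}^S\cong\mathbb{R}^{2m}$ and contains $-I$. We apply Theorem 2 to the orbit formed by the vectors $v=\sqrt2\,\chi$.

By (2), $\int\chi_x\chi_z\,d\sigma=0$ for all $x,z$, and $\int\chi_x\bar\chi_z\,d\sigma=0$ for $x\ne z$. This gives the first condition in (3). The second is the classical inequality of Rudin (1960), whose proof we recall. If $w$ is supported on one dissociated set, convexity of the exponential gives

$$\exp\Big(\Re\sum_x\bar w_x\chi_x\Big)\le\prod_{x:\,w_x\ne0}\Big(\cosh|w_x|+\frac{\sinh|w_x|}{|w_x|}\,\Re(\bar w_x\chi_x)\Big).$$

By (2), the right side has integral $\prod_x\cosh|w_x|\le e^{\|w\|^2/2}$. Hence $\int e^{w^Tv}d\sigma\le e^{\|w\|^2}$ for such $w$. Hölder's inequality over the $s$ parts now gives (3).

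Take $\zeta$ from Lemma 3 and put $\varepsilon:=\zeta^4/720$. Passing to real parts in Theorem 2, we find that a standard Gaussian vector in $\mathbb{R}^m$ satisfies

$$\mathbb E\,\mathrm{dist}(g,\sqrt2\Lambda F_S)^2\le180\varepsilon m=\zeta^4m/4.$$

By Markov's inequality, (10) holds for $T=\sqrt2\Lambda F_S$. The restrictions of $\mathcal F$ are dense in $F_S$, so Lemma 3 provides at least $(1-\eta)m$ points that are shattered with margin $\zeta/(3\Lambda)$. Since $\varepsilon$ depends only on $\eta$, this margin is at least $c_\eta/\sqrt{s\ln(2s)}$. ■

Dissociativity was used only to obtain (3), and the structure of $\mathbb{R}^n$ played no role. In the language of harmonic analysis, a finite set of characters with subgaussian constant $\sqrt s$ therefore has a subset of relative size at least $1-\eta$ with Sidon constant $O_\eta(\sqrt{s\ln(2s)})$.

## 5. Bounding the Capacity from Above

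The following lemma is essentially contained in the work of Pisier (1983) and Rodríguez-Piazza (1987). We prove it in a form that allows repeated inputs.

**Lemma 4** *Let $Y$ be finite, let $x_1,\dots,x_l\in Y$, and let $\epsilon_1,\dots,\epsilon_l$ be independent uniform signs. Then*

$$\mathbb E\sup_{f\in\mathcal F}\sum_{u=1}^l\epsilon_uf(x_u)\le C\sqrt{d_1(Y)\,l}.$$

**Proof** Put $d:=d_1(Y)$ and take any $z_1,\dots,z_t\in Y$ with $t\ge d$. For each value of $\sum_{i\in E}(z_i,1)$, where $E\subseteq\{1,\dots,t\}$, choose the set $E$ of least weight $\sum_{i\in E}2^i$ that attains it.

Any set $\mathcal I$ of more than $d$ indices contains two different disjoint subsets $E_1,E_2$ with the same lifted sum. Let $E_1$ be the heavier one. No chosen $E$ has $E\cap\mathcal I=E_1$, since replacing $E_1$ by $E_2$ would reduce its weight. So, the chosen family has VC-dimension at most $d$. By the lemma of Sauer (1972), there are at most $(et/d)^d$ different sums. By (2), the integral below is the probability that two independent uniform subsets have the same lifted sum. Thus

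$$\int\prod_{i=1}^t\frac{|1+\chi_{z_i}|^2}{4}\,d\sigma\ge(et/d)^{-d}.$$

Define an invariant pseudometric on $\Gamma_Y$ by $\rho(\chi,\chi')^2:=l^{-1}\sum_u|\chi_{x_u}-\chi'_{x_u}|^2$. Averaging over independent choices of the $z_i$ from $x_1,\dots,x_l$ gives

$$\int\big(1-\rho(\chi,1)^2/4\big)^t\,d\sigma\ge(et/d)^{-d}.$$

For $0<r\le2$, let $\lambda:=\lceil(4/r)^4\rceil$ and $t:=\lambda d$. Then $\lambda r^2/4\ge4\sqrt\lambda\ge\ln(2e\lambda)$, and so

$$\sigma\{\chi:\rho(\chi,1)\le r\}\ge(e\lambda)^{-d}-e^{-tr^2/4}\ge(2e\lambda)^{-d}.$$

By invariance, $\Gamma_Y$ can be covered by at most $(2e\lambda)^d$ balls of radius $2r$. Dudley's entropy bound (Boucheron et al., 2013, Chapter 13) gives

$$\mathbb E\sup_{\chi\in\Gamma_Y}\sum_u\epsilon_u\Re\chi_{x_u}\le C\sqrt l\int_0^2\sqrt{d\ln(4/r)}\,dr\le C\sqrt{dl}.$$

Taking the convex hull does not change the supremum. ■

**Proof of Theorem 1(b)** By (1), we may assume that $X$ is finite. Let $X_0$ be a disjoint union of $s$ dissociated subsets of $X$ of the largest total size, and let $Y:=X\setminus X_0$. A dissociated subset of $Y$ cannot be larger than the smallest of the $s$ sets, since it could replace that set. Therefore

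$$|X_0|=d_s(X),\qquad d_1(Y)\le d_s(X)/s. \tag{11}$$

If $S\subseteq X$ is $\Delta$-shattered, Lemma 4 gives $\Delta|S\cap Y|\le C\sqrt{d_1(Y)|S\cap Y|}$. Hence $|S\cap Y|\le Cd_s(X)/(s\Delta^2)$, while $|S\cap X_0|\le d_s(X)$. ■

**Corollary 5** *There is an absolute constant $\Delta_0>0$ such that, for every $X$, every $\Delta\le\Delta_0$ and $s=\lceil\Delta^{-2}\rceil$,*

$$\frac{c\,d_s(X)}{\ln(1/\Delta)}\le\mathrm{fat}(X,\Delta)\le C\,d_s(X).$$

**Proof** The upper bound is Theorem 1(b). For the lower bound, apply Theorem 1(a) with $\eta=1/2$ and $s'=\lfloor c\Delta^{-2}/\ln(1/\Delta)\rfloor$, and use $d_{s'}(X)\ge(s'/s)\,d_s(X)$. ■

## 6. Assessing the Sharpness of the Bounds

In this section, we show that the logarithm and the removal of points in Theorem 1(a) are both necessary, already on the real line. We then show that the order $\Delta^{-2}$ for $s$ in Theorem 1(b) cannot be reduced.

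### 6.1 The Logarithm Is Necessary

We use the theorem of Spencer (1985). For any $M\ge m$ linear forms in $m$ variables with coefficients in $[-1,1]$, it provides a sign vector on which every form has modulus at most $C\sqrt{m\ln(2M/m)}$.

**Proposition 6** *For arbitrarily large $s$, there is a union $X\subset\mathbb Z$ of $s$ dissociated sets with the following property. If $0<\theta\le1$ and a subset of $X$ of size at least $\theta|X|$ is $\Delta$-shattered, then $\Delta\le C_\theta/\sqrt{s\ln s}$, where $C_\theta$ depends only on $\theta$.*

**Proof** Let $X=\{1,\dots,q\}$ with $q$ large. By (1), we can remove dissociated sets of size at least $\frac12\log_3q$ until fewer than $\sqrt q$ points remain. We treat the remaining points as singletons. So, $X$ is a union of $s=\lceil Cq/\ln q\rceil$ dissociated sets, and $s\ln s=O(q)$.

Let $S\subseteq X$ have $m\ge\theta q$ points. Apply Spencer's theorem to the real and imaginary parts of $\sum_{x\in S}y_xe^{j\gamma x}$ at $8q$ equally spaced values of $\gamma\in[0,2\pi)$. By Bernstein's inequality, the derivative of this polynomial is bounded by $q$ times its maximum modulus. Hence that maximum is at most twice the maximum over the chosen values. We obtain a labeling $y$ with

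$$\sup_{f\in\mathcal F}\sum_{x\in S}y_xf(x)\le C\sqrt{m\ln(32/\theta)}.$$

If $S$ is $\Delta$-shattered, the left side is at least $\Delta m$. So, $\Delta\le C_\theta/\sqrt q$, and the result follows. ■

### 6.2 Removing Points Is Necessary

The next example is a trigonometric analogue of the addressing function of Boolean analysis.

**Proposition 7** *For every odd $s\ge3$, some union of $s$ dissociated subsets of $\mathbb Z$ is not $\Delta$-shattered for any $\Delta>4/s$.*

**Proof** Write $s=2t-1$. Let $S$ consist of the distinct integers $x=a+2^{b+1}t$ with $|a|<t$ and $0\le b<t$. For each fixed $a$, these points form a dissociated set. Put

$$w_x:=(1-|a|/t)\,e^{-2\pi jab/t},$$

so that $\sum_x|w_x|=t^2$. The Fejér kernel $\Phi(\gamma):=\sum_{|a|<t}(1-|a|/t)e^{ja\gamma}$ is nonnegative. Hence, for every $\gamma$,

$$\Big|\sum_xw_xe^{j\gamma x}\Big|\le\sum_{b=0}^{t-1}\Phi(\gamma-2\pi b/t)=t.$$

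The same bound holds for $\bar w$, and therefore for the real and imaginary parts of $w$. One of these parts, say $w'$, has $\sum_x|w'_x|\ge t^2/2$. If $f\in\mathcal F$ realizes the signs of $w'$ with margin $\Delta$, then $\Delta t^2/2\le\sum_xw'_xf(x)\le t$. Thus $\Delta\le2/t\le4/s$. ■

For this set, removing one percent of the points raises the margin of the worst labeling from $O(1/s)$ to at least $c/\sqrt{s\ln s}$.

### 6.3 Quantized Features

**Theorem 8** *There is an absolute constant $\Delta_1>0$ such that, for $X=\{1,\dots,q\}^n$ with $q\ge2$ and for $q^{-n/20}\le\Delta\le\Delta_1$,*

$$c\,\frac{n\ln(nq)}{\Delta^2}\le\mathrm{fat}(X,\Delta)\le C\,\frac{n\ln(nq)}{\Delta^2}.$$

For the lower bound we use a Riesz product on a random subset, a device familiar from the work of Pisier (1983) and Bourgain (1985).

**Proof** A dissociated subset of $X$ of size $d$ has $2^d\le(d+1)(dq+1)^n$. Hence $d_1(X)\le Cn\ln(nq)$, and Lemma 4 gives the upper bound.

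For the lower bound, put $M:=q^n$ and $\lambda:=n\ln(nq)/16$. Since $M\ge\Delta_1^{-20}$, we may assume that $M$ is large. On $\Gamma_X$, define $\psi:=M^{-1}\sum_x\chi_x$ and $\psi_2:=M^{-1}\sum_x\chi_x^2$. By (2), both have mean zero, and $\int|\psi|^2d\sigma=1/M$. We first show that

$$\int\big(e^{\lambda|\psi|}-1\big)\,d\sigma\le2M^{-1/8}. \tag{12}$$

For $0<\tau\le1$, convexity bounds the left side by

$$\tau^{-1}e^{\lambda\tau}M^{-1/2}+e^\lambda\,\sigma\{|\psi|>\tau\}.$$

If $q\ge n$, then $e^\lambda\le M^{1/8}$, and $\tau=1$ suffices. If $q<n$, then $n$ is large and $\lambda\le(n\ln n)/8$. With $\tau=1/\ln n$, the first term is at most $e^{n/8}M^{-1/2}\ln n\le M^{-1/8}$. For the second term, note that $|\psi|$ is distributed as $\prod_{i=1}^n|q^{-1}\sum_{a=1}^qe^{ja\gamma_i}|$, with $\gamma$ uniform on $[-\pi,\pi]^n$. Pairing consecutive values of $a$ bounds the $i$th factor by $1-\frac23(1-\cos(\gamma_i/2))\le e^{-c\gamma_i^2}$. So, the event $|\psi|>\tau$ confines $\gamma$ to a ball of radius $C\sqrt{\ln\ln n}$, whose volume is at most $n^{-n/4}$. The second term is then at most $n^{-n/8}\le M^{-1/8}$, which proves (12).

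Take $\zeta$ from Lemma 3 with $\eta=1/2$. Put $\delta:=5\Delta/\zeta^2$ and $m:=\lfloor\lambda/(4\delta^2)\rfloor$. Let $g_1,\dots,g_m$ be independent complex variables with independent standard Gaussian real and imaginary parts. Let $\xi_i:=g_i\mathbf 1\{|g_i|\le R\}$, where the absolute constant $R$ is chosen so that $\mathbb E|g_i-\xi_i|^2\le\zeta^4/32$. For small $\Delta_1$, we have $m\ge1$ and $2\delta R\le1$. Independently, draw $x_1,\dots,x_m$ uniformly from $X$, and define

$$d\mu:=\prod_{i=1}^m\big(1+2\delta\,\Re(\bar\xi_i\chi_{x_i})\big)\,d\sigma,\qquad u_i:=\int\chi_{x_i}\,d\mu.$$

The measure $\mu$ is nonnegative, and its expected mass is one for every choice of the points. Let $p:=\delta^2\mathbb E|\xi_1|^2$, so that $p\le1/4$ and $2pm\le\lambda$. The rotation invariance of the $\xi_i$ and the invariance of $\sigma$ give

$$\mathbb E_\xi\,[u_1\,\delta\bar\xi_1]=p,\qquad\mathbb E_\xi|u_1|^2=\int\chi_{x_1}\prod_{i=1}^m(1+2p\,\Re\chi_{x_i})\,d\sigma.$$

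Averaging over the points and using (12), we obtain

$$\mathbb E|u_1-\delta\xi_1|^2=\int(\psi+p+p\psi_2)\big[(1+2p\,\Re\psi)^{m-1}-1\big]\,d\sigma\le4M^{-1/8}.$$

Since $\delta^2\ge M^{-1/10}$ and $M$ is large, $\mathbb E|u_1/\delta-\xi_1|^2\le\zeta^4/32$. The same holds for every index. So, we can fix the points in such a way that $\mathbb E\|u/\delta-g\|^2\le\zeta^4m/8$.

By two uses of Markov's inequality, with probability at least $1-\zeta$ the mass of $\mu$ is at most $2/\zeta$ and $\|u/\delta-g\|^2\le\zeta^3m/4$. Taking real parts, we see that (10) holds for

$$T=\tfrac{2}{\zeta\delta}\,\big\{(f(x_i))_{i\le m}:f\in F_X\big\}.$$

Lemma 3 provides at least $m/2$ indices on which $F_X$ realizes every labeling with margin $\zeta^2\delta/4>\Delta$. The corresponding points are necessarily distinct, and they are $\Delta$-shattered. ■

On this grid, $d_s(X)\le Csn\ln(nq)$. So, the inequality $\mathrm{fat}(X,\Delta)\le Cd_s(X)$ can hold only if $s\ge c\Delta^{-2}$. Note also that for binary features the capacity exceeds $\Delta^{-2}\log|X|$ by a factor of order $\log n$. At constant margin, this reflects the large dissociated subsets of the cube found by Lindström (1965) in the coin weighing problem.

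## 7. Consequences for Learning

**Corollary 9** *Let $X$ be finite, let $\Delta\le\Delta_0$, and let $s=\lceil\Delta^{-2}\rceil$.*

*(a) For every distribution on $X\times\{-1,1\}$ and every $t>0$, with probability at least $1-e^{-t}$ over $l$ independent samples, all $f\in\mathcal F$ satisfy*

$$\Pr\{yf(x)\le0\}\le\frac{|\{u:y_uf(x_u)<\Delta\}|}{l}+C\sqrt{\frac{d_s(X)}{l}}+\sqrt{\frac{t}{2l}}.$$

*(b) If $l\le c\,d_s(X)/\ln(1/\Delta)$, then every learning algorithm has expected error at least $1/4$ on some distribution that a function in $\mathcal F$ separates with margin $\Delta$.*

**Proof** Consider the loss $\min\{1,\max\{0,1-yf(x)/\Delta\}\}$. By symmetrization and the bounded differences inequality (see Koltchinskii and Panchenko, 2002), part (a) follows if the expected supremum of the Rademacher sum of these losses is at most $C\sqrt{d_s(X)\,l}$ on every sample. We split the sample according to (11). There are at most $2d_s(X)$ different labeled points over $X_0$, and the loss lies in $[0,1]$. By the Cauchy–Schwarz inequality, they contribute at most $\sqrt{2d_s(X)\,l}$. By the contraction inequality and Lemma 4, the points in $Y$ contribute at most $C\Delta^{-1}\sqrt{d_1(Y)\,l}\le C\sqrt{d_s(X)\,l}$.

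For part (b), Corollary 5 provides a $\Delta$-shattered set of at least $2l$ points. Give it the uniform distribution and a uniformly random labeling. A test point is unseen with probability at least $1/2$, and its label is then independent of the training data. The average error over the labelings is therefore at least $1/4$. ■

Since $G_\beta\le1$, our upper bounds hold for every stabilized class of Ghiasi-Shirazi et al. (2010). For integer inputs, all frequencies can be reduced to $[-\pi,\pi]^n$. Their stabilizer $\exp(-\beta\|\gamma\|^2)$ with $\beta\le1/n$ then changes margins by a factor of at most $e^{\pi^2/2}$, so our lower bounds apply to it as well.

## 8. Conclusions

In this paper we determined the capacity of the unstabilized class of translation invariant kernels on every input set, up to a factor logarithmic in the inverse margin. This factor reflects a real difference between input sets, since each of the two bounds in Theorem 1 is attained in order. On every infinite input set the capacity is infinite at a constant margin, which supports the use of a stabilizer. On $n$ features with $q$ levels, the margin alone controls the capacity, and $O(n\log(nq)/\Delta^2)$ samples suffice for any fixed accuracy.

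Two questions remain open. First, the margin that can be guaranteed on the whole of a union of $s$ dissociated sets lies between the orders $1/(s\log s)$ and $1/s$, and we have not determined it. Second, the proof of Theorem 2 depends on group invariance through (5). A strong stabilizer destroys this invariance, and a comparable description of the capacity for all $\beta$ would require another argument.
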